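# Sequential Weak Supervision without Parameter Reduction: Labeled-Data Rates above a Sharp Source Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak supervision source that labels a sequence of $T$ elements is described by a $2^T\times 2^T$ table of conditional probabilities. Given $m$ sources and $n$ unlabeled sequences, Sala et al. (2019) estimate per-element summaries of these tables with error of order $\sqrt{mT/n}/(p_{\min}b_{\min})$, where $p_{\min}$ and $b_{\min}$ bound prior probabilities and agreement moments from below. For the full tables their bound is $4^T$ times larger. We show that this reduction to summaries is unnecessary. For symmetric sources with arbitrarily correlated errors over time, order $\log T$ independent sources let us recover the full tables with spectral error $6\sqrt{(m+T)/n}$. The algorithm takes near-linear time and needs no prior, and its rate is optimal even with labeled data. The required number of sources has a sharp threshold: at per-element accuracy $(1+a)/2$, the sample complexity falls from superpolynomial to linear in $T$ as $m$ crosses $2\log T/\log\frac{1}{1-a^2}$. We also prove identifiability for asymmetric sources, and remove a factor $4^T\sqrt T$ from the earlier bound under its own three-source hypothesis.

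## 1 Introduction

Weak supervision replaces hand labels with votes from noisy sources whose reliability is inferred from their agreements [5, 12]. For video and sensor data, a source votes on many related tasks at once, and its mistakes on them are related too.

A face detector, for instance, may miss isolated frames or lose a face for a whole scene. The two behaviors can have the same per-frame accuracy, yet they call for different treatment when votes are combined. The multi-resolution framework of Sala et al. [13] can express both. However, its main theorem obtains polynomial dependence on the sequence length by reducing each source to per-frame parameters, which discards the difference.

The difficulty in keeping all parameters is that the triplet method of [13] divides by moments of products of many votes. These moments are typically exponentially small, and they can vanish. Treating a majority vote as ground truth avoids the division, but leaves a bias that more data does not remove.

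We give an algorithm that removes this bias by recursive simulation. Its output reproduces any bounded statistic of the hidden *labeled* sample, up to an error that is small compared with $1/\sqrt n$ (Theorem 1). The full accuracy and correlation tables are therefore learned at the labeled-data rate.

A single number $\kappa$, computed from per-task accuracies, governs when this is possible. The algorithm succeeds when $\kappa$ is small. When $\kappa$ is large, every estimator needs a number of samples exponential in $\kappa$, up to a factor linear in the number of sources in the exponent (Theorem 2). Theorems 3 and 4 treat asymmetric sources and the three-source setting.

## 2 Weak Supervision over Sequences

### 2.1 Problem Setup

We use the binary setting of [13], without abstentions.

- The hidden vector $Y\in\{\pm1\}^T$ holds the labels of $T$ tasks, which may be frames, windows or whole scenes. Its law $\pi$ is arbitrary.
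- Source $j\in[m]$ has a coverage set $\tau_j\subseteq[T]$ and casts votes $\lambda_j\in\{\pm1\}^{\tau_j}$. Its *error pattern* is the entrywise product $\xi_j=\lambda_j\odot Y_{\tau_j}$.
- The sources form $d$ known groups that are independent given $Y$, such as the components of the source dependency graph. Dependence within a group, across sources and across time, is unrestricted.
- We observe $n$ independent copies of $\lambda=(\lambda_1,\dots,\lambda_m)$.

### 2.2 Label Model

The accuracy and correlation parameters are

$$\mu_j(z,y)=\Pr(\lambda_j=z\mid Y_{\tau_j}=y),\qquad \phi_{jk}((z,z'),y)=\Pr(\lambda_j=z,\lambda_k=z'\mid Y_{\tau_j\cup\tau_k}=y).$$

We regard them as matrices with columns indexed by $y$. The matrices $\mu$ and $\phi$ stack these tables vertically, padding with zeros where needed. As in [13], $\|\cdot\|$ is the spectral norm. We write $\|\cdot\|_F$ for the Frobenius norm and $\chi_U(z)=\prod_{t\in U}z_t$.

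The model is *symmetric* if $(\xi_1,\dots,\xi_m)$ is independent of $Y$, as in the Ising example of [13]. Then $\mu_j(z,y)=\Pr(\xi_j=z\odot y)$, which defines $\mu_j$ for every $y$. Its eigenvalues are the $2^{|\tau_j|}$ moments $\mathbb E\chi_U(\xi_j)$, so a spectral bound controls all of them at once.

The *full-coverage case* is the one with $d=m$ and $\tau_j=[T]$ for every $j$.

### 2.3 Parameter Reduction and Its Cost

The sampling analysis of [13] uses the following hypothesis.

**(H)** The prior is known, and each event conditioned on has probability at least $p_{\min}>0$. For every $j$ and $U,V\subseteq\tau_j$ with $U\ne\emptyset$, there is a known triple of pairwise independent variables

$$\chi_U(\lambda_j)\chi_V(Y),\qquad \chi_{U'}(\lambda_k)\chi_V(Y),\qquad \chi_{U''}(\lambda_l)\chi_V(Y).$$

The sign of the first mean is available, and the three pairwise products have means of magnitude at least $b_{\min}>0$.

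Here $b_{\min}$ is the quantity that the proof in [13] divides by. A lower bound $b$ on the magnitudes of the individual means gives $b_{\min}=b^2$. Omitting constants and two matrix norms that are at least one, the bounds of [13] on $\mathbb E\|\hat\mu-\mu\|$ are

$$\frac{1}{p_{\min}b_{\min}}\sqrt{\frac{mT}{n}}\quad\text{(per-task parameters)},\qquad \frac{4^T}{p_{\min}b_{\min}}\sqrt{\frac{mT}{n}}\quad\text{(full tables)}.\tag{1}$$

For full tables in the full-coverage case, the denominator is exponentially small as well. We always have $p_{\min}\le2^{-T}$. If errors are independent across frames with mean $a\in(0,1)$, then also $b_{\min}\le a^T$.

## 3 Learning the Unreduced Label Model

### 3.1 Estimation Algorithm

For a signed measure $R$ on a finite set, write $Rf=\sum_xR(x)f(x)$, and let $|R|$ be its pointwise absolute value.

Encode $(Y,\lambda)$ bijectively as a *state* $X=(X_0,\dots,X_d)$, where $X_0=Y$ and $X_g$ lists the error patterns in group $g$. Let $P$ be the law of $X$. In a symmetric model it is a product, $P=\nu_0\otimes\cdots\otimes\nu_d$.

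#### 3.1.1 Weighted Vote

For each group $g$ and each task $t$ that it covers, fix one source of the group covering $t$. Call its vote $v_{gt}$ and its error $x_{gt}=v_{gt}y_t$. The user supplies nominal accuracies $a_{gt}\in[0,\bar a]$, where $0<\bar a<1$. If $g$ does not cover $t$, set $a_{gt}=v_{gt}=x_{gt}=0$. Define

$$\theta_{gt}=\operatorname{artanh}a_{gt},\qquad \hat Y_t=\operatorname{sign}\sum_{g=1}^d\theta_{gt}v_{gt},$$

with ties sent to $+1$.

Let $\Phi$ send the state of $(y,\lambda)$ to the state of $(\hat Y(\lambda),\lambda)$. Then $\Phi(X)$ is observable, and it equals $X$ whenever the vote is correct on every task. Put

$$w_{gt}(x_g)=e^{-\theta_{gt}x_{gt}}=\frac{1-a_{gt}x_{gt}}{\sqrt{1-a_{gt}^2}},\qquad w_{0t}=1,\qquad \Psi(x)=\sum_{t=1}^T\prod_{g=0}^dw_{gt}(x_g).$$

A mistake on task $t$ forces $\sum_g\theta_{gt}x_{gt}\le0$. Hence the set $B=\{x:\Phi(x)\ne x\}$ satisfies $\mathbf 1_B\le\Psi$.

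**Assumptions.** Define

$$\kappa=\sum_{t=1}^T\prod_{g=1}^d\sqrt{1-a_{gt}^2},\qquad r=\frac{1+\bar a}{1-\bar a},\qquad K=r(d+1),\qquad \eta=2K\kappa .$$

**(A1)** For every task $t$ and every $y$ in the support of $\pi$,
$$\sum_{g=1}^d\frac{a_{gt}}{1-a_{gt}^2}\big(\mathbb E[X_{gt}\mid Y=y]-a_{gt}\big)\ge0 .$$

**(A2)** $\eta\le K^{-4}$.

Assumption (A1) holds if the nominal accuracies are lower bounds on the true ones. If they all equal $a$, it asks only that the average accuracy on each task be at least $a$, so individual sources may be worse than random. In that case (A2) asks for order $\log T$ groups. Neither assumption involves products of votes across tasks.

#### 3.1.2 Recursive Correction

If we knew $\nu_0,\dots,\nu_d$, we could simulate states and measure the bias that $\Phi$ introduces. Algorithm 1 runs this simulation with estimates of the $\nu_g$, which it obtains by calling itself. Each factor is estimated from a different subsample, so the estimates are independent.

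> **Algorithm 1: Debias$(S)$**
>
> **Input:** a list $S$ of $n\ge1$ vote vectors.
>
> 1. Set $\hat Q=\frac1n\sum_{i\in S}\delta_{\Phi(X^{(i)})}$. If $n\le d$, return $\hat Q$.
> 2. Take consecutive disjoint sublists $S_0,\dots,S_d$, each of size $n'=\lfloor n/(d+1)\rfloor$.
> 3. Let $\tilde\nu_g$ be the $g$-th marginal of Debias$(S_g)$, using fresh randomness in each call.
> 4. Set $\tilde P=\bigotimes_g\tilde\nu_g$ and $W=\prod_g\|\tilde\nu_g\|_1$. If $W>3$ or $|\tilde P|\Psi>\eta$, return $\hat Q$.
> 5. Draw $Z_1,\dots,Z_n$ independently from $|\tilde P|/W$. Return $\hat Q+\hat R$, where
> $$\hat R=\frac Wn\sum_{i=1}^n\operatorname{sign}\big(\tilde P(Z_i)\big)\big(\delta_{Z_i}-\delta_{\Phi(Z_i)}\big).$$

The output $\hat P$ is a signed measure of total mass one with at most $3n$ atoms. It represents the tables implicitly:

$$\hat\mu_j(z,y)=\hat P(\xi_j=z\odot y),\qquad \hat\phi_{jk}((z,z'),y)=\hat P(\xi_j=z\odot y_{\tau_j},\ \xi_k=z'\odot y_{\tau_k}).$$

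The product $\tilde P$ is never expanded, since steps 4 and 5 work one factor at a time. Merging equal atoms by radix sort and sampling with alias tables, each level of the recursion costs $O(nmT)$ operations. The total is $O(nmT\log 2n)$.

### 3.2 Theoretical Analysis: Scaling with Sequence Length

Let $P_n$ be the empirical law of the $n$ true states. This is what we would have if the same sequences were labeled by hand. All proofs are in Appendix B.

**Theorem 1.** *Consider a symmetric model satisfying (A1) and (A2), and let $n\ge1$.*

*(a) For any $N$ functions $f_1,\dots,f_N$ of $(Y,\lambda)$ with values in $[-1,1]$, and $L=\log(2eNT)$,*

$$\Big(\mathbb E\max_k|\hat Pf_k-P_nf_k|^2\Big)^{1/2}\le40\sqrt{\frac{\eta L}{n}},\qquad \Big(\mathbb E\max_k|\hat Pf_k-Pf_k|^2\Big)^{1/2}\le4\sqrt{\frac Ln}.\tag{2}$$

*(b) Each of $\mathbb E\|\hat\mu_j-\mu_j\|^2$ and $\mathbb E\|\hat\phi_{jk}-\phi_{jk}\|^2$ is at most $64T/n$. Consequently,*

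$$\mathbb E\|\hat\mu-\mu\|\le8\sqrt{\frac{mT}n},\qquad \mathbb E\|\hat\phi-\phi\|\le8m\sqrt{\frac Tn}.$$

*(c) In the full-coverage case,*

$$\mathbb E\|\hat\mu-\mu\|\le6\sqrt{\frac{m+T}{n}}.$$

**Interpreting the Theorem.** These bounds concern the full tables. Compared with (1), the factors $4^T$, $1/p_{\min}$ and $1/b_{\min}$ are gone, and part (c) also replaces $mT$ with $m+T$. The prior is an output of the algorithm rather than an input.

The first bound in (2) compares the estimate with the labeled answer on the same sample. Their difference is of order $\sqrt\eta$ times the usual sampling error $\sqrt{L/n}$.

To estimate one table $\mu_j$, we may first discard all tasks outside $\tau_j$. A window-level source therefore needs a number of groups logarithmic in its window length, however long the sequence is.

**Optimality.** Let $\mathcal M$ be the class of symmetric full-coverage models with uniform prior and $\mathbb E\xi_{jt}\ge a_{jt}$ for all $j,t$. Every member satisfies (A1).

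**Theorem 2.** *Let $m,T\ge2$, and fix any nominal accuracies.*

*(a) If $m\ge8$ and $n\ge m+T$, then every estimator, even one given the true labels, satisfies*
$$\sup_{\mathcal M}\mathbb E\|\hat\mu-\mu\|\ge\frac{1-\bar a}{120}\sqrt{\frac{m+T}n}.$$

*(b) Every estimator that sees only the votes satisfies*
$$\sup_{\mathcal M}\mathbb E\|\hat\mu_1-\mu_1\|\ge(1-\bar a)\big(1-ne^{-\kappa/K}\big).$$

*(c) If $T\ge\lceil1/(1-\bar a)\rceil^{m-1}$, then two members of $\mathcal M$ have the same vote distribution and satisfy $\|\mu_1-\mu_1'\|=2(1-\bar a)$.*

Thus, for every accuracy profile, the labeled rate is attainable when $\kappa\le\frac12K^{-5}$. On the other hand, error at most $(1-\bar a)/2$ always requires $n\ge\frac12e^{\kappa/K}$. Equal accuracies give a sharp transition.

**Corollary.** *Fix $a,\gamma\in(0,1)$, let $a_{jt}=\bar a=a$, and set*
$$m^*=\frac{2\log T}{\log\frac1{1-a^2}}.$$
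*The following hold over $\mathcal M$ for all sufficiently large $T$.*

- *If $m\ge(1+\gamma)m^*$, the minimax error for $\mu$ is $\Theta_a\big(\sqrt{(m+T)/n}\big)$ for all $n\ge m+T$.*
- *If $2\le m\le(1-\gamma)m^*$, error at most $(1-a)/2$ requires $n\ge\exp(T^{\gamma-o(1)})$.*

Indeed, $\kappa=(1-a^2)^{(m-m^*)/2}$. In the first case this decays exponentially in $m$ while $K$ grows linearly, so (A2) holds. In the second, $\kappa\ge T^\gamma$ and $K=O(\log T)$.

**Asymmetric Sources.** Now let each group's error law depend arbitrarily on the entire label sequence. Write $P_\lambda$ for the law of the votes under $P$.

**Theorem 3.** *Assume (A2). Any two models $P,P'$ satisfying (A1), symmetric or not, obey*
$$\|P_\lambda-P'_\lambda\|_1\ge(1-6d\eta)\,\|P-P'\|_1,\qquad\text{where } 6d\eta<0.01.$$
*In particular, the votes identify the joint law of $(Y,\lambda)$, including the prior. If also $d=m$ and the prior is known, with all $\Pr(Y_{\tau_j}=y)\ge p_{\min}$, then there is an estimator with*
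$$\mathbb E\|\hat\mu-\mu\|_F\le\frac{3\cdot2^T}{p_{\min}}\sqrt{\frac mn}.$$

This is smaller than the full-table bound in (1) by a factor of order $2^T\sqrt T/b_{\min}$.

**Few Sources.** By Theorem 2(c), per-task accuracy alone cannot suffice for a bounded number of sources on long sequences. In that regime we return to (H), and assume neither (A1) nor (A2).

**Theorem 4.** *Under (H), a clipped triplet estimator of the full tables satisfies*
$$\mathbb E\|\hat\mu-\mu\|_F\le\frac{3}{2p_{\min}b_{\min}}\sqrt{\frac mn}.$$
*If the model is also symmetric, there is an estimator with $\mathbb E\|\hat\mu-\mu\|\le7b_{\min}^{-1}\sqrt{mT/n}$.*

The first statement removes $4^T\sqrt T$ from the full-table bound in (1). Applied to $mT$ single-task sources, it gives the per-task bound in (1) as a special case.

## 4 Related Work

The closest work is [13], from which we take the model and, for Theorem 4, the triplet identity and Hadamard inversion. That paper also asserts an exponential lower bound for its unreduced model. Theorems 1 and 4 show that no factor exponential in $T$ is needed beyond those in $p_{\min}$ and $b_{\min}$, and that these too disappear given enough symmetric sources.

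Fu et al. [7] obtain the order $\sqrt{m/n}$ for independent sources that each vote on one task, with constants depending on the smallest accuracy. Bonald and Combes [3] give minimax results for a single binary task, and Chen et al. [4] compare labeled and unlabeled data in that setting. For structured labels, Shin et al. [14] estimate coordinatewise moments, and Vishwakarma et al. [17] use tensor decompositions. Traganitis and Giannakis [15] combine Markov labels with per-element confusion matrices. To our knowledge, none of these learns unrestricted sequence-level error laws from polynomially many samples.

General multi-view results rely on genericity or rank conditions [1, 2]. Theorem 3 instead covers every model satisfying a per-task inequality, with a stability constant near one. Population recovery [6] learns an arbitrary law on the cube through known product noise. Noise estimation from syndromes [18] allows unknown noise whose correlations involve a limited number of coordinates.

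Several of our ingredients are classical. The vote weights are those of Nitzan and Paroush [11]. The summands of $\kappa$ are Bhattacharyya coefficients, and exponents of this type are known to govern label recovery in crowdsourcing [8]. Iterated bias correction by simulation goes back to Hall and Martin [9] and Kuk [10]. What we add is a signed, sample-split recursion whose error does not depend on the number of table entries, and the matching threshold for parameter estimation.

## 5 Conclusion

With logarithmically many independent groups of symmetric sources, the full sequential label model can be learned at the labeled-data rate in near-linear time. In the full-coverage case, the leading constant in the number of sources is optimal.

The polynomial factor in (A2) is not optimized and is demanding for short sequences. For asymmetric sources, our bound remains exponential in $T$ and our estimator is not efficient. The exact boundary for identifiability lies between the conditions of Theorem 2(c) and Theorem 3, and remains open.

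## Appendix A: Glossary

| Symbol | Meaning |
|---|---|
| $T,m,d,n$ | Numbers of tasks, sources, groups and sequences |
| $\xi_j$ | Error pattern of source $j$ |
| $X,\ P,\ P_n$ | State, its law, and its labeled empirical law |
| $\Phi,\ B$ | Map replacing $Y$ by the weighted vote, and the set of states it changes |
| $Q,\ \hat Q$ | Law and empirical law of $\Phi(X)$ |
| $w_{gt},\ \Psi$ | Exponential weights, and the resulting upper bound on $\mathbf 1_B$ |
| $\kappa$ | $\sum_t\prod_g(1-a_{gt}^2)^{1/2}$ |
| $r,\ K,\ \eta$ | $(1+\bar a)/(1-\bar a)$, $\ r(d+1)$, and $2K\kappa$ |

## Appendix B: Proofs and Extended Analysis

We begin with two lemmas, and then prove the four theorems in order.

The first lemma says that the vote rarely fails even if one group is fixed adversarially and the others are slightly perturbed. Call a nonnegative measure $\omega_g$ *close* to a probability measure $\nu_g$ if

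$$\|\omega_g\|_1\le1+\frac1{d+1}\qquad\text{and}\qquad \omega_gw_{gt}\le\Big(1+\frac3{d+1}\Big)\nu_gw_{gt}\quad\text{for all }t.$$

In particular, $\nu_g$ is close to itself.

**Lemma 1.** *Assume (A2). Then $K\ge d+1\ge12$. Let $\nu_0,\dots,\nu_d$ be probability measures whose product satisfies (A1). Suppose each $\omega_g$ is close to $\nu_g$, except for at most one, which is a unit point mass. Then*
$$\Big(\bigotimes_g\omega_g\Big)(B)\le\Big(\bigotimes_g\omega_g\Big)\Psi\le\eta.$$

**Proof.** Since $1-a_{gt}^2\ge1/r$, we have $\kappa\ge r^{-d/2}$. So (A2) gives $2(d+1)^5r^{5-d/2}\le1$, which forces $d\ge11$.

Let $u_{gt}$ be the $g$-th summand in (A1). Direct substitution gives $\nu_gw_{gt}=\sqrt{1-a_{gt}^2}\,(1-u_{gt})>0$. Using $1-u\le e^{-u}$ and $\sum_gu_{gt}\ge0$, we obtain

$$\sum_t\prod_g\nu_gw_{gt}\le\kappa.$$

Passing to close measures multiplies each product by at most $(1+3/(d+1))^{d+1}\le e^3$. Since $\max w_{gt}\le r\min w_{gt}$, a point mass costs a further factor of at most $r$. Finally, $e^3r\le2(d+1)r=2K$. $\square$

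The second lemma is a standard maximal inequality.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $h_1,\dots,h_N$ satisfy $|h_k|\le H$ pointwise. Then*
$$\mathbb E\max_k\Big|\frac1n\sum_ih_k(Z_i)-\mathbb Eh_k(Z_1)\Big|^2\le\frac{8\log(2eN)\,\mathbb EH(Z_1)^2}{n}.$$

**Proof.** By symmetrization, the left side is at most $4n^{-2}\,\mathbb E\max_k(\sum_i\epsilon_ih_k(Z_i))^2$, where the $\epsilon_i$ are independent fair signs. Condition on the $Z_i$ and put $V=\sum_iH(Z_i)^2$. By Hoeffding's inequality and a union bound, the maximum exceeds $u$ with probability at most $\min(1,2Ne^{-u/(2V)})$. The integral of this function over $u\ge0$ is $2V\log(2eN)$. Taking expectations finishes the proof. $\square$

### B.1 Proof of Theorem 1

Write $Df=f-f\circ\Phi$. If $|f|\le1$, then $|Df|\le2\cdot\mathbf 1_B$. Lemma 1 gives $P(B)\le\eta$.

For random variables $\zeta_f$ indexed by our $N$ functions, let $[\![\zeta]\!]=(\mathbb E\max_f|\zeta_f|^2)^{1/2}$. This obeys the triangle inequality.

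Fix $N$. We prove (2) by strong induction on $n$, for all families of $N$ functions simultaneously. The first bound in (2) implies the second, because Lemma 2 gives $[\![P_nf-Pf]\!]\le\sqrt{8L/n}$ and $40\sqrt\eta\le40/144$.

Let $G$ be the event that the top-level call reaches step 5, and put $\hat R=0$ outside $G$. Since $\hat Qf=P_nf-P_nDf$,

$$\hat Pf-P_nf=\underbrace{(P-P_n)Df}_{\mathrm I}+\underbrace{\hat Rf-\mathbf 1_G\tilde PDf}_{\mathrm{II}}+\underbrace{\mathbf 1_G\tilde PDf-PDf}_{\mathrm{III}}.$$

**Sampling and Simulation Errors.** Lemma 2 with $H=2\cdot\mathbf 1_B$ gives $[\![\mathrm I]\!]\le\sqrt{32\eta L/n}\le6\sqrt{\eta L/n}$.

For II, condition on everything before step 5. On $G$, the quantity $\hat Rf$ is an average of $n$ i.i.d. terms with mean $\tilde PDf$. Their envelope $H=2W\mathbf 1_B$ satisfies

$$\mathbb EH^2=4W|\tilde P|(B)\le12\eta,\tag{3}$$

by the test in step 4. Hence $[\![\mathrm{II}]\!]\le\sqrt{96\eta L/n}\le10\sqrt{\eta L/n}$.

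If $n\le d$, then $G$ is empty. Since $\eta d\le1$, we have $|\mathrm{III}|\le2\eta\le2\sqrt{\eta/n}$, which proves the base case. From now on $n\ge d+1$, so that $n>n'\ge n/(2(d+1))$.

**The Recursive Estimates Are Usually Close.** Let $\mathcal E_g$ be the event that $|\tilde\nu_g|$ is close to $\nu_g$, and let $\mathcal E=\bigcap_g\mathcal E_g$. Write the output of Debias$(S_g)$ as $\hat Q'+\hat R'$, and put $\bar w_{gt}=\max w_{gt}\le r\,\nu_gw_{gt}$. We claim that $\mathcal E_g$ holds whenever

$$\|\hat R'\|_1\le\frac1K\qquad\text{and}\qquad\max_t\frac{|(\hat Q'-Q)w_{gt}|}{\bar w_{gt}}\le\frac1K.\tag{4}$$

Indeed, $|\tilde\nu_g|$ is dominated by the $g$-th marginal of $\hat Q'+|\hat R'|$, so its mass is at most $1+1/K$. Also $Qw_{gt}\le\nu_gw_{gt}+\eta\bar w_{gt}$, and therefore

$$|\tilde\nu_g|w_{gt}\le\nu_gw_{gt}+\Big(\eta+\frac2K\Big)\bar w_{gt}\le\Big(1+\frac3{d+1}\Big)\nu_gw_{gt}.$$

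We next bound the probability that (4) fails. The measure $\hat R'$ vanishes unless the recursive call reaches step 5. If it does, $\|\hat R'\|_1$ is at most an average of $n'$ conditionally independent copies of that call's envelope $H$. This average has conditional mean at most $2\eta\le1/(2K)$, and conditional variance at most $12\eta/n'$ by (3). By Chebyshev's inequality, the first condition in (4) fails with probability at most $48\eta K^2/n'\le K^2/n'$.

By Lemma 2 and Markov's inequality, the second condition fails with probability at most $8LK^2/n'$. A union bound over $g$ gives

$$\Pr(\mathcal E^c)\le\frac{9(d+1)LK^2}{n'}\le\frac{18K^4L}{n}.$$

The test in step 4 ensures that $|\mathrm{III}|\le4\eta$ always. Since $\eta K^2\le\sqrt\eta$ by (A2),

$$[\![\mathbf 1_{\mathcal E^c}\mathrm{III}]\!]\le4\eta\sqrt{18K^4L/n}\le17\sqrt{\eta L/n}.$$

**Contraction.** On $\mathcal E$ we have $W\le e$, and Lemma 1 gives $|\tilde P|\Psi\le\eta$. So $G$ holds. Replacing one factor at a time, we get on $\mathcal E$

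$$\mathrm{III}=\sum_{g=0}^d(\tilde\nu_g-\nu_g)h_{g,f},$$

where

$$h_{g,f}(u)=\mathbf 1_{\mathcal E_0\cap\dots\cap\mathcal E_{g-1}}\cdot\big(\tilde\nu_0\otimes\dots\otimes\tilde\nu_{g-1}\otimes\delta_u\otimes\nu_{g+1}\otimes\dots\otimes\nu_d\big)Df.$$

Lemma 1 shows that $|h_{g,f}|\le2\eta$ everywhere. These functions depend only on the calls numbered $0,\dots,g-1$, so they are independent of $\tilde\nu_g$.

Condition on those calls, and apply the induction hypothesis at sample size $n'$ to the $N$ functions $x\mapsto h_{g,f}(x_g)/(2\eta)$. This gives $[\![(\tilde\nu_g-\nu_g)h_{g,f}]\!]\le8\eta\sqrt{L/n'}$. Summing over $g$,

$$[\![\mathbf 1_{\mathcal E}\mathrm{III}]\!]\le8\sqrt2\,\eta K^{3/2}\sqrt{L/n}\le8\sqrt{2/K}\,\sqrt{\eta L/n}\le4\sqrt{\eta L/n}.$$

The four constants add to $6+10+17+4\le40$. This completes the induction and proves (a).

**From Statistics to Tables.** For $U\subseteq\tau_j$ and $U'\subseteq\tau_k$, put

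$$e(U,U')=(\hat P-P)\big[\chi_U(\xi_j)\chi_{U'}(\xi_k)\big].$$

Let $s=|\tau_j|+|\tau_k|$ and $s'=|\tau_j\cup\tau_k|$. Fourier inversion gives

$$(\hat\phi_{jk}-\phi_{jk})((z,z'),y)=2^{-s}\sum_{U,U'}e(U,U')\,\chi_U(z)\chi_{U'}(z')\chi_{U\triangle U'}(y).$$

In the orthonormal character bases, the entry in row $(U,U')$ and column $V$ is $2^{(s'-s)/2}e(U,U')\mathbf 1\{U\triangle U'=V\}$. The columns have disjoint supports, each of size at most $2^{s-s'}$. Hence

$$\|\hat\phi_{jk}-\phi_{jk}\|\le\max_{U,U'}|e(U,U')|.$$

The same calculation with $\tau_k$ empty covers $\mu_j$.

Now apply (2) with $N\le4^T$, for which $L\le3.1T$. This bounds each mean squared error by $64T/n$. The squared norm of a stacked matrix is at most the sum of the squared norms of its blocks, so (b) follows.

For (c), the blocks $\hat\mu_j-\mu_j$ share the eigenvectors $\chi_U$, so

$$\|\hat\mu-\mu\|=\max_U\big\|\big((\hat P-P)\chi_U(\xi_j)\big)_{j\le m}\big\|_2.\tag{5}$$

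Split $\hat P-P=(\hat P-P_n)+(P_n-P)$. Apply the first bound of (2) to each $j$, and use $m\eta\le K^{-3}\le12^{-3}$. The first part then contributes at most $40\sqrt{3.1\,m\eta T/n}\le2\sqrt{T/n}$ in expectation.

For the second part, take a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. The $\xi_j$ are independent. So for each net point $u$, Hoeffding's lemma shows that $\sum_ju_j(P_n-P)\chi_U(\xi_j)$ is sub-Gaussian with variance proxy $1/n$. The second part therefore contributes at most

$$2\sqrt{2\log(2^T5^m)/n}\le4\sqrt{(m+T)/n}.$$

Adding the two contributions proves (c). $\square$

### B.2 Lower Bounds: Proof of Theorem 2

For $U\ne\emptyset$ and $|s|\le1$, define an error law on $\{\pm1\}^T$ by

$$\nu_{U,s}(x)=\bar a\,\mathbf 1\{x=(1,\dots,1)\}+(1-\bar a)2^{-T}\big(1+s\chi_U(x)\big).$$

For $V\ne\emptyset$ we have $\nu_{U,s}\chi_V=\bar a+(1-\bar a)s\mathbf 1\{V=U\}$. This law is therefore allowed in $\mathcal M$ whenever $s\ge0$ or $|U|\ge2$.

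**Part (a).** For $m\ge8$, the Varshamov–Gilbert lemma [16, Lemma 2.9] provides at least $2^{m/8}$ words in $\{0,1\}^m$ at Hamming distance at least $m/8$ from each other and from zero. For each such word $v$ and each $U\ne\emptyset$, give source $j$ the error law $\nu_{U,sv_j}$, where $s=\sqrt{(m+T)/(48mn)}\le1$.

This defines $M\ge(2^T-1)2^{m/8}\ge\max(6,2^{(m+T)/8})$ models. By the calculation behind (5), their matrices $\mu$ are pairwise at distance at least $(1-\bar a)s\sqrt{m/8}$.

The $\chi^2$-divergence of $\nu_{U,s}$ from $\nu_{U,0}$ is at most $s^2$, and $\nu_{U,0}$ does not depend on $U$. Hence the law of $n$ labeled samples has Kullback–Leibler divergence at most $nms^2=(m+T)/48\le\frac14\log M$ from a common reference law.

By Fano's inequality, any test among these models errs with average probability at least $1-\frac14-\frac{\log2}{\log6}\ge\frac13$. Rounding an estimate to the nearest model gives a test, so the risk is at least

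$$\frac13\cdot\frac12(1-\bar a)s\sqrt{m/8}\ge\frac{1-\bar a}{120}\sqrt{\frac{m+T}n}.$$

**Two Models for Parts (b) and (c).** Write $\chi=\chi_{[T]}$ and $\lambda_{-1}=(\lambda_2,\dots,\lambda_m)$. Let $P^+$ and $P^-$ give source 1 the error laws $\nu_{[T],1}$ and $\nu_{[T],-1}$, and let them agree on the other sources. Their tables $\mu_1$ are at distance $2(1-\bar a)$. Moreover,

$$(P^+-P^-)(\lambda_1=z,\lambda_{-1}=v)=2(1-\bar a)2^{-T}\chi(z)\,\mathbb E\big[\chi(Y)\mathbf 1\{\lambda_{-1}=v\}\big].$$

Summing absolute values gives

$$\mathrm{TV}(P^+_\lambda,P^-_\lambda)=(1-\bar a)\,\mathbb E\big|\mathbb E[\chi(Y)\mid\lambda_{-1}]\big|.\tag{6}$$

**Part (b).** For $j\ge2$, let the errors $\xi_{jt}$ be independent with means $a_{jt}$. The expectation in (6) then factors over tasks as $\prod_t(1-o_t)$, where

$$o_t=\sum_{v\in\{\pm1\}^{m-1}}\min_{y=\pm1}\prod_{j\ge2}\frac{1+ya_{jt}v_j}{2}=\Big(\prod_{j\ge2}\sqrt{1-a_{jt}^2}\Big)\,\mathbb E_v\,e^{-|\ell(v)|}.$$

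Here $\ell(v)=\sum_{j\ge2}\theta_{jt}v_j$, and $v$ is uniform in the last expression.

Flip the coordinates of $v$ one at a time, in a fixed order. This produces $m$ vectors, each uniformly distributed. Along them, $\ell$ moves from $\ell(v)$ to $-\ell(v)$ in steps of size at most $2\operatorname{artanh}\bar a=\log r$. At least one of them therefore has $|\ell|\le\frac12\log r$.

It follows that $\mathbb E_ve^{-|\ell(v)|}\ge1/(m\sqrt r)\ge1/K$, so $\sum_to_t\ge\kappa/K$. By (6), the laws of $n$ samples are within total variation $ne^{-\kappa/K}$. Le Cam's two-point bound says that the larger of the two risks is at least half the parameter distance times one minus this total variation. This is the stated bound.

**Part (c).** Let $q=\lceil1/(1-\bar a)\rceil$, and index $q^{m-1}$ of the tasks by strings $(t_2,\dots,t_m)\in[q]^{m-1}$. Each source $j\ge2$ independently draws $u_j$ uniformly from $[q]$. Its errors are independent fair signs on the tasks with $t_j=u_j$, and it is correct on all other tasks. Thus $\mathbb E\xi_{jt}\ge1-1/q\ge\bar a$.

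Given $u=(u_2,\dots,u_m)$, every source $j\ge2$ votes at random on task $u$. So $Y_u$ remains uniform given $u$, the votes $\lambda_{-1}$ and all other labels. Hence $\mathbb E[\chi(Y)\mid\lambda_{-1}]=0$, and (6) vanishes. $\square$

### B.3 Identifiability: Proof of Theorem 3

Write $P(x)=\pi(y)\prod_{g\ge1}\nu_g^y(x_g)$ with $y=x_0$, and likewise for $P'$. At a label of prior probability zero, take the sources to be error-free, so that the inequality in (A1) holds there too. For a signed measure $R$ on states, let $R_g$ be its $(x_0,x_g)$-marginal.

**Population Level.** Fix $y$ and drop it from the notation. The inequality in (A1) is linear in the means, so it holds for $\nu_g^s=s\nu_g+(1-s)\nu_g'$ for every $s\in[0,1]$. Differentiating the product in $s$ gives

$$\pi\bigotimes_g\nu_g-\pi'\bigotimes_g\nu'_g=(\pi-\pi')\bigotimes_g\nu_g+\pi'\sum_g\int_0^1(\nu_g-\nu_g')\otimes\bigotimes_{h\ne g}\nu_h^s\,ds.$$

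Expand each $\nu_g-\nu_g'$ into point masses and apply Lemma 1 with $\nu_0=\delta_y$. The absolute mass of this difference on $B$ is then at most

$$\eta|\pi-\pi'|+\eta\sum_g\pi'\|\nu_g-\nu'_g\|_1.$$

Put $\varepsilon_g=\|\pi\nu_g-\pi'\nu_g'\|_1$. Then $|\pi-\pi'|\le\varepsilon_g$, and hence $\pi'\|\nu_g-\nu_g'\|_1\le2\varepsilon_g$. Summing over $y$ gives

$$|P-P'|(B)\le3\eta\sum_g\|P_g-P_g'\|_1.$$

Since $\Phi$ moves only mass lying in $B$,

$$\|(Q-Q')-(P-P')\|_1\le6\eta\sum_{g=1}^d\|P_g-P'_g\|_1\le6d\eta\,\|P-P'\|_1.\tag{7}$$

The variables $\Phi(X)$ and $\lambda$ determine each other, so $\|Q-Q'\|_1=\|P_\lambda-P'_\lambda\|_1$. The stability inequality follows, with $6d\eta\le6/12^3<0.01$.

**Sampling Level.** Consider the seminorm $\rho(R)=(\sum_{g=1}^d\|R_g\|_1^2)^{1/2}$, which satisfies $\rho(R)\le\sqrt d\,\|R\|_1$. The first inequality in (7) and Cauchy–Schwarz give

$$\rho(Q-Q')\ge(1-6d\eta)\,\rho(P-P').$$

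The models satisfying (A1) form a compact set. Choose $P'$ in this set to minimize $\rho(Q'-\hat Q)$. Then $\rho(Q'-Q)\le2\rho(\hat Q-Q)$, so $\rho(P'-P)\le3\rho(\hat Q-Q)$.

When $d=m$, each $Q_g$ has at most $4^T$ cells. Therefore

$$\mathbb E\|\hat Q_g-Q_g\|_1^2\le4^T\,\mathbb E\|\hat Q_g-Q_g\|_2^2\le4^T/n.$$

Set $\hat\mu_j(z,y)=P'(\lambda_j=z,Y_{\tau_j}=y)/\Pr(Y_{\tau_j}=y)$. Marginalizing does not increase the $\ell_1$ norm, which dominates the $\ell_2$ norm. Hence $\|\hat\mu-\mu\|_F\le\rho(P'-P)/p_{\min}$, and taking expectations completes the proof. $\square$

### B.4 Three Sources: Proof of Theorem 4

Fix $j,U,V$ and let $\alpha=\alpha_j(U,V)=\mathbb E[\chi_U(\lambda_j)\chi_V(Y)]$. If $U=\emptyset$, the prior determines $\alpha$.

Otherwise, let $c_1,c_2,c_3\in[b_{\min},1]$ be the magnitudes of the means of the pairwise products in (H), with $c_3$ belonging to the last two variables. These products are observable because $\chi_V(Y)^2=1$. Pairwise independence gives $|\alpha|=\sqrt{c_1c_2/c_3}$.

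Let $\hat c_i$ be the corresponding empirical magnitudes, clipped to $[b_{\min},1]$. Let $\hat\alpha$ have the known sign and magnitude $\min(1,\sqrt{\hat c_1\hat c_2/\hat c_3})$. The exponential is 1-Lipschitz on $(-\infty,0]$, and the logarithm is $b_{\min}^{-1}$-Lipschitz on $[b_{\min},1]$. So

$$|\hat\alpha-\alpha|\le\frac1{2b_{\min}}\sum_{i=1}^3|\hat c_i-c_i|.\tag{8}$$

Each $|\hat c_i-c_i|$ is at most the error of an empirical mean of $n$ signs. Hence $\mathbb E(\hat\alpha-\alpha)^2\le9/(4b_{\min}^2n)$.

Let $p_j$ be the law of $(\lambda_j,Y_{\tau_j})$, and estimate it by

$$\hat p_j(z,y)=4^{-|\tau_j|}\sum_{U,V}\hat\alpha_j(U,V)\chi_U(z)\chi_V(y).$$

By Parseval's identity,

$$\mathbb E\|\hat p_j-p_j\|_2^2=4^{-|\tau_j|}\sum_{U,V}\mathbb E\big(\hat\alpha_j(U,V)-\alpha_j(U,V)\big)^2\le\frac9{4b_{\min}^2n}.$$

Dividing by the prior and summing over $j$ proves the first claim.

In a symmetric model, $\mu_j$ has eigenvectors $\chi_U$ and eigenvalues $\alpha_j(U,U)$. Define $\hat\mu_j$ with the same eigenvectors and eigenvalues $\hat\alpha_j(U,U)$. Apply Lemma 2 with $N\le2^T$ to each of the three terms in (8). This gives

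$$\big(\mathbb E\|\hat\mu_j-\mu_j\|^2\big)^{1/2}\le\frac3{2b_{\min}}\sqrt{\frac{8\log(2e\cdot2^T)}n}\le\frac7{b_{\min}}\sqrt{\frac Tn}.$$

Stacking the $m$ tables proves the second claim. $\square$
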